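# Federated Edge Learning with Stale Channel Knowledge: Aggregation Capacity and Training Time at Fixed SNR

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated edge learning (FEEL) over orthogonal channels, the time to collect one round of gradients grows almost linearly with the number $K$ of devices. Over-the-air computation avoids this growth when the devices know their current channels. This paper considers a single-antenna server under i.i.d. Rayleigh fading, where the devices know only past channels, which are independent of the current one. For every $K\ge2$ and every per-device signal-to-noise ratio (SNR) $P\le K$, the capacity for computing the exact sum of the inputs is shown to be within absolute constant factors of
$$\frac{\ln(1+P\ln K)}{\ln K}.$$
At fixed SNR it is therefore $\Theta(\ln\ln K/\ln K)$, compared with $\Theta(\ln K/K)$ for orthogonal access. In the achieving scheme, each device uses its own past fading to steer its accumulated received signal to a target modulo one. The converse covers arbitrary codes and block lengths, even when all past fading is known to every device. As a consequence, the per-round latency of quantized FEEL becomes polylogarithmic in $K$. On a quadratic learning task the total airtime is also polylogarithmic in $K$, whereas every orthogonal-access algorithm needs nearly linear airtime.

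## I. Introduction

FEEL trains a shared model on data held by wireless devices. In each round the devices compute gradients, and the server updates the model with their sum. The training time is the number of rounds multiplied by the per-round latency. Liu et al. [1] minimize this product over the quantization level and the bandwidth allocation. Their model has fast Rayleigh fading, channel state information (CSI) at the server only, and a downlink of negligible cost.

Any allocation of orthogonal bands leaves one bottleneck in place: the server decodes $K$ gradients although it needs only their sum. More devices reduce the gradient noise, but lengthen each round by nearly the same factor. The usual remedy is to let the channel add the signals, which requires each device to compensate for its current fading. Under fast fading, the downlink can supply only outdated CSI. This leads to the question studied here: **at a given SNR, how fast can $K$ devices deliver their sum when all their channel knowledge is stale?**

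### A. Related work

Earlier work can be grouped by what the devices know about the channel.

*1) Current CSI:* On an unfaded channel, lattice codes compute modular sums at a rate that does not vanish with $K$ [2]. Fading channels with instantaneous CSI are treated in [3], and analog aggregation for FEEL in [4].

*2) No CSI at the devices:* Lattice computation loses much of its advantage when the channel gains are left uncompensated [5]. Recent schemes for this setting include [6] and [7]. Non-coherent methods estimate averages from received energy [8], [9], and blind FEEL relies on many receive antennas [10]. The last two approaches give approximate sums.

*3) Stale CSI:* Maddah-Ali and Tse [11] showed that completely stale CSI increases the degrees of freedom of broadcast channels. The idea was extended to distributed transmitters in [12]. These results concern message delivery as the SNR grows with the number of users fixed.

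FEEL operates in the opposite regime, with limited power and many devices. For exact summation in that regime, the best rate we know of from earlier work is of order $\ln(1+KP)/K$, obtained by decoding every input. The best upper bound we know of is the single-link bound $\ln(1+P)$.

### B. Our contribution

This gap is closed up to absolute constants.

- **Aggregation by modular steering:** We give a scheme of rate $\Omega(\ln(1+P\ln K)/\ln K)$ that uses $O(\ln K)$ feedback rounds. Repeatedly sending a scaled residual goes back to Schalkwijk and Kailath [13], with a modular version in [14]. That a random actuation gain can contract low moments without contracting the second moment is known from Ranade and Sahai [15]. Here, reduction modulo one turns this weak contraction into simultaneous alignment of all $K$ devices. The outer code is a common linear code, as in [16], [2].
- **A matching converse:** No code improves on this order. The proof rests on a dimension-free bound relating posterior variance to output density. Its two-copy computation is in the spirit of Kaufman's projection argument [17] and aligned image sets [18]. The bound is then combined with Stam's inequality [19], [20] over $\Theta(\ln K)$ scales.
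- **Training time:** We bound the least per-round latency of quantized FEEL from both sides. We also separate the resulting training time from that of every orthogonal-access algorithm.

### C. Organization and notations

Section II gives the model, Section III the capacity, and Section IV the training time. Section V concludes, and the appendices contain the longer proofs.

*Notations:* Information is measured in nats, and $H(\cdot)$ is differential entropy. $\langle x\rangle$ is the representative of $x$ modulo one in $[-\frac12,\frac12)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, except in statements about a fixed SNR, where they may depend on $P$.

## II. System model

### A. Federated learning

The devices minimize $F=\frac1K\sum_{k=1}^KF_k$ over $\mathbb R^d$. The following assumptions are needed only for Theorem 2.

**Assumption 1** (Losses). Each $F_k$ is $L$-smooth and $\mu$-strongly convex. The minimizer $\mathbf w_*$ of $F$ lies in $\mathcal W=\{\mathbf w:\|\mathbf w\|\le D\}$.

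**Assumption 2** (Gradients). At any $\mathbf w\in\mathcal W$, the stochastic gradients $\mathbf g_k$ are independent across devices, with $\mathbb E\mathbf g_k=\nabla F_k(\mathbf w)$ and $\|\mathbf g_k\|\le G$.

### B. Stochastic quantization

We use the quantizer of [21], [1], with the common scale $G$ in place of the individual norms. Device $k$ rounds each entry of $q\mathbf g_k/G$ to a neighboring integer, randomly and without bias. This gives $\boldsymbol\xi_k\in\{-q,\dots,q\}^d$. Starting from $\mathbf w=\mathbf 0$, the server updates
$$\mathbf w\leftarrow\mathrm{Proj}_{\mathcal W}\Big(\mathbf w-\frac{\eta G}{qK}\sum_{k=1}^K\boldsymbol\xi_k\Big).\tag{1}$$
Each round thus requires one sum of integer vectors.

### C. Wireless transmission model

The uplink provides $B_0$ channel uses per second, with outputs
$$Y_t=\sum_{k=1}^Kh_{k,t}X_{k,t}+Z_t.$$
All $h_{k,t}$ and $Z_t$ are independent $\mathcal{CN}(0,1)$ variables. Write $h^t$ for the coefficients of all devices up to time $t$, and $U$ for independent shared randomness.

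Let $\mathbb G$ be a finite abelian group, and let device $k$ hold $s_k\in\mathbb G$. In an *$(n,\mathbb G,\varepsilon)$ code*, $X_{k,t}$ is any function of $(s_k,U,h^{t-1})$, and the server's estimate $\hat s$ is any function of $(Y^n,h^n,U)$. For all inputs and all $k$, we require
$$\sum_{t=1}^n\mathbb E|X_{k,t}|^2\le nP,\qquad\Pr\Big[\hat s\ne\sum_ks_k\Big]\le\varepsilon.$$
The *aggregation capacity* $C(K,P)$ is the supremum of the limiting rates $\frac1n\ln|\mathbb G|$ over sequences of codes with $n\to\infty$ and $\varepsilon\to0$.

Path loss is absorbed into $P$. If the devices have unequal average SNRs, the achievability results apply with the smallest of them, and the converse with the largest.

## III. Aggregation capacity analysis

Define
$$\Psi=\frac{\ln(1+P\ln K)}{\ln K}.$$

**Theorem 1.** There are absolute constants $c_1,c_2>0$ such that, for all $K\ge2$ and $0<P\le K$,
$$c_1\Psi\le C(K,P)\le c_2\Psi.$$

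*Proof:* Combine Propositions 1 and 2 below. ∎

**Remark 1** (Impact of the SNR). For $P\le1/\ln K$ the capacity is $\Theta(P)$, the same order as that of a single link. For fixed $P$ it is $\Theta(\ln\ln K/\ln K)$ as $K\to\infty$. A rate bounded away from zero is possible if and only if $P\ge K^{\Omega(1)}$.

### A. Achievability

The basic step adds $K$ real numbers $\theta_k$ modulo one. Each device tracks the amount $r_{k,t}$ that it still has to deliver.

**Algorithm 1** (Modular steering). Fix $A\ge1$, $\beta=1.01$ and $m=\lceil34\ln(KA)\rceil$.

1. Device $k$ sets $r_{k,0}=\langle\theta_k\rangle$.
2. For $t=1,\dots,m$, all devices simultaneously send $X_{k,t}=A\beta^tr_{k,t-1}$. On learning $h_{k,t}$, device $k$ sets
$$r_{k,t}=\big\langle(1-\operatorname{Re}h_{k,t})\,r_{k,t-1}\big\rangle.$$
3. The server outputs $\hat\theta=\sum_{t=1}^m\operatorname{Re}Y_t/(A\beta^t)$.

**Lemma 1.** In Algorithm 1, each device spends expected energy at most $27A^2$, and
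$$\mathbb E\Big|\Big\langle\hat\theta-\sum_k\theta_k\Big\rangle\Big|\le\frac6A.$$

*Proof:* See Appendix A. ∎

**Remark 2** (Role of the modulus). A device's contribution to $\hat\theta$ is a zero-mean martingale, so it cannot approach a prescribed nonzero number in mean square. It can, however, approach the set $\theta_k+\mathbb Z$, which has points on both sides of zero. The fading decides which point is reached, and the server does not need to know which.

**Proposition 1.** Let $K\ge2$ and $0<P\le K$. For every prime $p\ge16K$ and every $d\ge1$, there is an $(n,\mathbb F_p^d,2e^{-d/2})$ code with
$$n=O(d\ln p/\Psi).$$
Each device uses only its own past coefficients, fed back in $O(\ln K)$ batches. The decoder uses no CSI.

*Proof:* See Appendix B. ∎

### B. Converse

**Proposition 2.** Let $K\ge2$ and $0<P\le K$. Every $(n,\mathbb G,\varepsilon)$ code satisfies
$$(1-\varepsilon)\ln|\mathbb G|\le\ln2+O(n\Psi).$$

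*Proof:* See Appendix C. ∎

**Remark 3** (Origin of the two logarithms). Suppose the server is told the sums of many pairs of inputs. Computing the total then amounts to decoding one device against the interference from those pairs. The proof constructs a Gaussian vector that masks this device and is itself hidden, up to $O(n)$ nats, by a small group of interferers. Those nats are shared among $\Theta(\ln K)$ noise scales. Only $O(\ln(1+P\ln K))$ of the scales lie between the receiver noise and the masking level.

## IV. Training time minimization

### A. Per-round latency

In [1], each device sends $d\ln(2q+2)$ nats on a band of width $b_k$. By Jensen's inequality, the rates sum to at most $\sum_kb_k\ln(1+PB_0/b_k)\le B_0\ln(1+KP)$. Every bandwidth allocation therefore gives
$$T^{\rm comm}\ge\frac{Kd\ln(2q+2)}{B_0\ln(1+KP)}.\tag{2}$$

**Corollary 1.** Let $K\ge2$, $0<P\le K$, $d\ge3$ and $q\ge1$. The least airtime $T_*^{\rm comm}$ for recovering $\sum_k\boldsymbol\xi_k$ from arbitrary $\boldsymbol\xi_k\in\{-q,\dots,q\}^d$, with error probability at most $2e^{-d/2}$, satisfies
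$$\Omega\Big(\frac{d\ln(2q+1)}{B_0\Psi}\Big)\le T_*^{\rm comm}\le O\Big(\frac{d\ln(Kq)}{B_0\Psi}\Big).$$

*Proof:* For a prime $p\in[16Kq,32Kq]$, the sum modulo $p$ determines the integer sum, so Proposition 1 gives the upper bound. The integer sum determines the sum in $\mathbb Z_{2q+1}^d$, and $2e^{-d/2}<\frac12$. Proposition 2 then gives the lower bound. ∎

The bounds have the same order when $q\ge K^{\Omega(1)}$. For fixed $q$ and $P$, the upper bound grows as $\ln^2K/\ln\ln K$, while (2) grows as $K/\ln K$.

### B. Total training time

Let $T^{\rm comp}$ be the computation time of the slowest device, and $T^{\rm fb}$ the delay of one feedback batch. An *orthogonal-access algorithm* is one in which the server assigns each channel use to a single device. It may use adaptive scheduling, arbitrary local computation and arbitrary downlink messages.

**Theorem 2.** Let $K\ge2$ and $0<P\le K$.

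(a) Under Assumptions 1 and 2, let $0<\epsilon\le LD^2$ and
$$N_\epsilon=\Big\lceil\max\Big\{\frac L\mu,\frac{4LG^2}{\mu^2K\epsilon}\Big\}\ln\frac{2LD^2}\epsilon\Big\rceil.$$
If $d\ge2\ln(8N_\epsilon LD^2/\epsilon)$, an expected optimality gap of at most $\epsilon$ is reached in time
$$N_\epsilon\Big[T^{\rm comp}+O\Big(\frac{d\ln(Kd)}{B_0\Psi}+T^{\rm fb}\ln K\Big)\Big].$$

(b) Consider the losses $F_k(\mathbf w)=\frac12\|\mathbf w-\mathbf z_k\|^2$ with $\|\mathbf z_k\|\le1$. Any orthogonal-access algorithm that reaches expected gap $1/(4K)$ on all such instances needs airtime at least
$$\frac{Kd}{4B_0\ln(1+KP)}.$$

*Proof:* See Appendix D. ∎

**Remark 4** (Separation in training time). For the task in (b), we have $L=\mu=D=1$ and $G=2$, so $N_\epsilon=O(\ln K)$. At fixed SNR, the airtime in (a) is then $d/B_0$ times a polylogarithm of $Kd$. No choice of quantizer, optimizer or bandwidth allocation achieves this with orthogonal access.

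**Remark 5** (Scope). The constants are large and unoptimized, so no gain is claimed for small networks. As in [1], the server's CSI is exact and its acquisition is not charged. Proposition 2 assumes that fading is independent across channel uses and that channel outputs are not fed back within one aggregation. Theorem 2(a) is not claimed to be optimal among all training algorithms.

## V. Conclusion

This paper determined the aggregation capacity of a fast Rayleigh fading uplink with stale CSI, up to absolute constants, for all $P\le K$. At fixed SNR, $\Theta(\ln K/\ln\ln K)$ channel uses per nat of the sum are necessary and sufficient. The nearly linear growth of latency in quantized FEEL is thus a cost of orthogonal access, and fast fading does not force it. Two questions remain open: whether output feedback changes this order, and how the answer changes when channel estimation is charged.

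## Appendix A: Proof of Lemma 1

For $x\sim\mathcal N(a,v)$ and $\nu>0$, the absolute moment formula [22] reads
$$\mathbb E|x|^\nu=(2v)^{\nu/2}\,\frac{\Gamma(\frac{\nu+1}2)}{\sqrt\pi}\,{}_1F_1\Big(-\frac\nu2;\frac12;-\frac{a^2}{2v}\Big).$$
Take $a=1$ and $v=\nu=\frac12$. From its second term on, the hypergeometric series alternates with decreasing magnitudes. Hence
$$\mathbb E|1-\operatorname{Re}h_{k,t}|^{1/2}\le0.6914\Big(1+\frac12-\frac18+\frac7{240}\Big)<\gamma:=0.971.$$
Since $|\langle x\rangle|\le|x|$ and $h_{k,t}$ is independent of $r_{k,t-1}$, induction gives $\mathbb E|r_{k,t}|^{1/2}\le2^{-1/2}\gamma^t$. As $|r_{k,t}|\le\frac12$, it follows that
$$\mathbb E|r_{k,t}|\le\gamma^t/2,\qquad\mathbb Er_{k,t}^2\le\gamma^t/4.$$
The energy is therefore at most $A^2\beta^2/(4(1-\beta^2\gamma))<27A^2$.

The update rule gives $r_{k,t-1}\operatorname{Re}h_{k,t}\equiv r_{k,t-1}-r_{k,t}\pmod1$. Summing over $k$ and $t$ yields
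$$\hat\theta\equiv\sum_k\theta_k-\sum_kr_{k,m}+\sum_t\frac{\operatorname{Re}Z_t}{A\beta^t}\pmod1.$$
The second sum has expected magnitude at most $K\gamma^m\le1/A$. The third has variance at most $1/(2A^2(\beta^2-1))<25/A^2$, so its expected magnitude is at most $5/A$. ∎

## Appendix B: Proof of Proposition 1

Put $\chi=\sqrt{1+P\ln K}\le K$, $A=768\chi$ and $n_0=\lceil4d\ln p/\ln(2\chi)\rceil\ge4d$. The shared randomness consists of a uniform matrix $\mathbf M\in\mathbb F_p^{n_0\times d}$ and independent uniform dithers $u_{k,i}\in[0,1)$.

Run Algorithm 1 once for each $i\le n_0$, with $\theta_k=(\mathbf Ms_k)_i/p+u_{k,i}$. Step $t$ of all runs is sent before step $t+1$ of any run, so $m=O(\ln K)$ feedback batches suffice. After removing the dithers, the server has
$$y_i\equiv(\mathbf Ms)_i/p+\zeta_i\pmod1,\qquad s=\sum_ks_k.$$
Because of the dithers, the errors $\zeta_i$ are i.i.d. and independent of $\mathbf M$. By Lemma 1, $\Pr[|\langle\zeta_i\rangle|>24/A]\le\frac14$.

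Say that $s'$ *passes* if $|\langle y_i-(\mathbf Ms')_i/p\rangle|\le24/A$ for at least half of the indices. The server outputs a passing vector. By Hoeffding's inequality, $s$ fails to pass with probability at most $e^{-n_0/8}\le e^{-d/2}$.

For $s'\ne s$, the entries of $\mathbf M(s-s')$ are independent and uniform. Given the errors, each index therefore meets the condition independently, with probability at most $48/A+1/p\le1/(8\chi)$. So $s'$ passes with probability at most
$$2^{n_0}(8\chi)^{-n_0/2}=(2\chi)^{-n_0/2}\le p^{-2d}.$$
A union bound gives total error at most $e^{-d/2}+p^{-d}\le2e^{-d/2}$.

To meet the power constraint, append idle channel uses until
$$n=\max\{n_0m,\lceil27A^2n_0/P\rceil\}=O\big(n_0(\ln K+1/P)\big).$$
With $x=P\ln K$, the inequality $x\ln4\ge\ln(1+x)$ gives
$$\frac{\ln(2\chi)}{\ln K+1/P}=\frac{x\ln(4+4x)}{2(1+x)\ln K}\ge\frac\Psi2.$$
Thus $n=O(d\ln p/\Psi)$. ∎

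## Appendix C: Proof of Proposition 2

Take the inputs independent and uniform. Revealing $s_2,\dots,s_K$ and applying Fano's inequality gives
$$(1-\varepsilon)\ln|\mathbb G|\le\ln2+n\ln(1+P).$$
This suffices if $P\ln K\le1$ or $K$ is bounded. We may therefore assume that $K$ exceeds a large absolute constant, and set
$$M=P\ln K\ge1,\qquad\sigma^2=1/K,\qquad\delta=1/\ln K,\qquad\Theta=(U,h^n).$$
Below, $\mathbf Z$ and $\mathbf Z'$ are independent standard complex Gaussian vectors in $\mathbb C^n$.

### A. A bound on posterior variances

**Lemma 2.** Let $\mathbf x$ be a finitely supported complex random vector, $\mathbf h\sim\mathcal{CN}(0,\mathbf I)$ and $Z\sim\mathcal{CN}(0,1)$, all independent. Let $V=\mathbf h^T\mathbf x+\sigma Z$, and let $\rho$ be the conditional density of $V$ given $\mathbf h$, evaluated at $V$. For any disjoint index sets $\mathcal D_i$,
$$\sum_i\mathbb E\Big[\rho\operatorname{Var}\Big(\sum_{k\in\mathcal D_i}h_kx_k\,\Big|\,V,\mathbf h\Big)\Big]\le\frac1{2\pi}.$$

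*Proof:* Let $\lambda$ be the law of $\mathbf x$, and $\varphi_v$ the $\mathcal{CN}(0,v)$ density. Draw $\mathbf x'$ independently from the posterior given $(V,\mathbf h)$, and put $\boldsymbol\Delta=\mathbf x-\mathbf x'$. The variance for a set $\mathcal D$ is half the conditional mean of $|\mathbf h_{\mathcal D}^T\boldsymbol\Delta_{\mathcal D}|^2$.

Given $\mathbf h$, the law of $(\mathbf x,\mathbf x',V)$ is
$$\lambda(d\mathbf x)\lambda(d\mathbf x')\,\frac{\varphi_{\sigma^2}(v-\mathbf h^T\mathbf x)\,\varphi_{\sigma^2}(v-\mathbf h^T\mathbf x')}{\rho(v\mid\mathbf h)}\,dv.$$
Multiplying by $\rho$ cancels the denominator. After integrating over $v$, the term for $\mathcal D$ equals
$$\frac12\iint\mathbb E_{\mathbf h}\big[\varphi_{2\sigma^2}(\mathbf h^T\boldsymbol\Delta)\,|\mathbf h_{\mathcal D}^T\boldsymbol\Delta_{\mathcal D}|^2\big]\,\lambda(d\mathbf x)\lambda(d\mathbf x').$$
For fixed $\boldsymbol\Delta$, let $Q=\mathbf h^T\boldsymbol\Delta+\sqrt2\sigma Z$. The inner expectation is the density of $Q$ at zero times $\mathbb E[|\mathbf h_{\mathcal D}^T\boldsymbol\Delta_{\mathcal D}|^2\mid Q=0]$. This Gaussian conditioning keeps the mean at zero and does not increase the variance. The inner expectation is thus at most
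$$\frac{\|\boldsymbol\Delta_{\mathcal D}\|^2}{\pi(2\sigma^2+\|\boldsymbol\Delta\|^2)}.$$
Summing over disjoint sets proves the lemma. ∎

### B. Choice of a group of devices

Let $b=\lfloor\log_4K\rfloor-1$. Form $2^b$ *classes*, each consisting of $2^b+1$ ordered pairs of devices, with no device used twice.

A *draw* $\omega_c$ from class $c$ consists of a uniformly chosen pair and independent uniform inputs $s_c,s_c'$ for its two devices. Its *label* $\ell_c$ consists of the identity of the pair and the sum $s_c+s_c'$. Draws from different classes are independent of each other and of $\Theta$. Let $\mathcal F$ denote $\Theta$ together with all labels. The draws remain independent given $\mathcal F$, and each $s_c$ is independent of $\mathcal F$.

The pair $(\Theta,\omega_c)$ determines the received signals $\mathbf R_c,\mathbf R_c'\in\mathbb C^n$ of the two devices, whose entries have the form $h_{k,t}X_{k,t}$. For a set $\mathcal A$ of classes, put
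$$\mathbf S_{\mathcal A}=\sum_{c\in\mathcal A}(\mathbf R_c+\mathbf R_c'),\qquad f(\mathcal A)=H(\mathbf S_{\mathcal A}+\sigma\mathbf Z\mid\mathcal F)-n\ln(\pi e\sigma^2).$$
The power constraint gives $0\le f(\mathcal A)\le n\ln(1+KP/\sigma^2)\le4n\ln K$.

Let $\mathcal A$ be a dyadic block of classes with halves $\mathcal B,\mathcal B'$, and put $\mathbf V=\mathbf S_{\mathcal A}+\sigma\mathbf Z'$. Then
$$\Lambda:=I(\omega_{\mathcal B};\mathbf V\mid\mathcal F)+I(\omega_{\mathcal B'};\mathbf V\mid\mathcal F)=2f(\mathcal A)-f(\mathcal B)-f(\mathcal B').$$
If $\bar f_i$ is the average of $f$ over blocks of size $2^i$, the average of $\Lambda$ over those blocks is $2(\bar f_i-\bar f_{i-1})$. The sum over $b/2<i\le b$ telescopes to at most $8n\ln K$. We can therefore fix a block with
$$\Lambda=O(n),\qquad j:=|\mathcal B|\ge K^{1/4}/4.\tag{3}$$

Let $\rho_t$ be the conditional density of $V_t$ given $(V^{t-1},\mathcal F)$, evaluated at $V_t$. It satisfies $\rho_t\le1/(\pi\sigma^2)$. Define
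$$u_t=\operatorname{Var}(S_{\mathcal B,t}\mid V^t,\mathcal F),\qquad\hat R_{c,t}=\mathbb E[R_{c,t}\mid V^t,\mathcal F].$$
Given $U$, $h^{t-1}$, $V^{t-1}$ and the labels, the time-$t$ fading is standard Gaussian and independent of the transmitted symbols. Conditioning on later fading changes neither $\rho_t$ nor these posteriors. Lemma 2 thus gives
$$\mathbb E[\rho_tu_t]\le\frac1{2\pi},\qquad\sum_{c\in\mathcal B}\mathbb E\big[\rho_t|R_{c,t}-\hat R_{c,t}|^2\big]\le\frac1{2\pi}.\tag{4}$$

Let $\alpha_t=\alpha_t(\Theta)>0$ be the lower $\delta$-quantile of $1/\rho_t$ given $\Theta$, so that
$$\Pr[\rho_t\alpha_t>1\mid\Theta]\le\delta\le\Pr[\rho_t\alpha_t\ge1\mid\Theta].\tag{5}$$
Put $a_t=\min\{\alpha_t,M\}$. Given $\Theta$, let $\mathbf W$ have independent $\mathcal{CN}(0,a_t)$ entries, independent of everything else.

### C. The group hides $\mathbf W$

We show that
$$I(\mathbf W;\mathbf S_{\mathcal B}+\sigma\mathbf Z+\mathbf W\mid\mathcal F)=O(n).\tag{6}$$
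Conditioning on $\mathbf V$, then using data processing and the Gaussian entropy bound, gives
$$H(\mathbf S_{\mathcal B}+\sigma\mathbf Z+\mathbf W\mid\mathcal F)\le I(\omega_{\mathcal B};\mathbf V\mid\mathcal F)+\sum_t\mathbb E\ln\big(\pi e(u_t+\sigma^2+a_t)\big).$$
Also,
$$H(\mathbf S_{\mathcal B}+\sigma\mathbf Z\mid\mathcal F)=H(\mathbf V\mid\omega_{\mathcal B'},\mathcal F)=\sum_t\mathbb E\ln\frac1{\rho_t}-I(\omega_{\mathcal B'};\mathbf V\mid\mathcal F).$$
Subtract, and use $\pi\rho_t\sigma^2\le1$. The left side of (6) is at most
$$\Lambda+n+\sum_t\mathbb E\ln(1+\pi\rho_tu_t)+\sum_t\mathbb E\ln(1+\pi\rho_ta_t).$$
By (4), each term of the first sum is at most $\frac12$. By (5) and $\pi\rho_ta_t\le M/\sigma^2\le K^3$, each term of the second is at most $\ln(1+\pi)+\delta\ln(1+K^3)=O(1)$. Together with (3), this proves (6).

### D. $\mathbf W$ masks a single device

We show that some $c\in\mathcal B$ satisfies
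$$I(s_c;\mathbf R_c+\mathbf Z+\mathbf W\mid\Theta,\ell_c)=O(n/\ln K).\tag{7}$$

Let $E_t=\{\rho_t\alpha_t\ge1\}$ and $p_{c,t}=\Pr[E_t\mid\Theta,\omega_c]$. Since the draws are independent given $\Theta$, Bessel's inequality gives
$$\sum_{c\in\mathcal B}\mathbb E\big(p_{c,t}-\Pr[E_t\mid\Theta]\big)^2\le\tfrac14.$$
By (5) and Chebyshev's inequality,
$$\sum_{c\in\mathcal B}\Pr[p_{c,t}<\delta/2]\le\delta^{-2}.\tag{8}$$

For a given $c$, hold $(\Theta,\omega_c)$ fixed and generate $r=\lceil2\ln^2K\rceil$ conditionally independent copies of $\mathbf V$ and the labels. Each copy uses new draws from the other classes and new noise. Call this collection $\Xi$, and put $v_{c,t}=\operatorname{Var}(R_{c,t}\mid\Theta,\Xi)$.

Conditional independence of the copies gives $I(s_c;\Xi\mid\Theta,\ell_c)\le rI(\omega_c;\mathbf V\mid\mathcal F)$. Revealing $\Xi$ therefore bounds the left side of (7) by
$$rI(\omega_c;\mathbf V\mid\mathcal F)+\sum_t\mathbb E\ln\Big(1+\frac{v_{c,t}}{1+a_t}\Big).\tag{9}$$

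Now average (9) over $c\in\mathcal B$. The draws are independent given $\mathcal F$, so the first term averages to at most $r\Lambda/j$. Split the second term into three cases, each determined by $(\Theta,\Xi)$.

1. *$a_t=M$.* By the power constraint, these terms contribute at most $nP/M=n/\ln K$.
2. *$a_t<M$, and $E_t$ occurs in some copy.* Here $a_t=\alpha_t$. The variance $v_{c,t}$ is at most the conditional mean-square error of that copy's estimate $\hat R_{c,t}$. Moreover, $\mathbf 1_{E_t}/\alpha_t\le\rho_t$. Summing over the copies and applying (4) bounds the contribution by $rn/j$.
3. *$a_t<M$, and $E_t$ occurs in no copy.* By (8), the probability of this case, averaged over $c$, is at most
$$\frac1{j\delta^2}+e^{-r\delta/2}\le\vartheta:=\frac{\ln^2K}j+\frac1K.$$
The mean of $v_{c,t}$, averaged over $c$ and $t$, is at most $P$. Jensen's inequality and the monotonicity of $x\ln(1+P/x)$ bound the contribution by $n\vartheta\ln(1+P/\vartheta)\le3n\vartheta\ln K$.

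By (3), the average of (9) is at most $n/\ln K+O(nK^{-1/4}\ln^3K)$. This proves (7). Fix such a class $c$.

### E. Reduction to decoding one device

Order the pairs in each class of $\mathcal B$ uniformly and independently at random, and give all their devices independent uniform inputs. Taking the $i$th pair of every class produces signals $\mathbf S^{(i)}$, $0\le i\le2^b$, from disjoint sets of devices. Let $\mathcal F^*$ consist of $\Theta$ and the labels of all these pairs. The signals are independent given $\mathcal F^*$. Each, jointly with $\Theta$ and its own labels, is distributed as $\mathbf S_{\mathcal B}$.

Let $s$ and $\mathbf R$ be the input and received signal of the first device in pair $0$ of class $c$. Put
$$\mathbf T=\sum_{i=1}^{2^b}\mathbf S^{(i)}+\mathbf Z.$$
An observer of $(\mathbf R+\mathbf T,\mathcal F^*)$ can recover $s$ with error probability at most $\varepsilon$. It assigns fresh inputs to all devices absent from $\mathbf R+\mathbf T$, adds their signals, and runs the decoder. It then subtracts the fresh inputs and the known sums of the pairs numbered $1,\dots,2^b$.

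Since $s$ is independent of $\mathcal F^*$, Fano's inequality gives
$$\begin{aligned}(1-\varepsilon)\ln|\mathbb G|-\ln2&\le H(\mathbf R+\mathbf T\mid\mathcal F^*)-H(\mathbf T\mid\mathcal F^*)\\&\le H(\mathbf R+\mathbf T+\mathbf W\mid\mathcal F^*)-H(\mathbf T\mid\mathcal F^*)\\&=I(s;\mathbf R+\mathbf T+\mathbf W\mid\mathcal F^*)+I(\mathbf W;\mathbf T+\mathbf W\mid\mathcal F^*).\end{aligned}\tag{10}$$
By data processing and (7), the first term is $O(n/\ln K)$.

### F. Bound on the second term of (10)

Condition on $\mathcal F^*$, which fixes the $a_t$. Consider a square-integrable vector $\mathbf X$ that contains an independent nondegenerate Gaussian summand. If its density is $g$, define the weighted Fisher information
$$J(\mathbf X)=\frac14\sum_ta_t\,\mathbb E\|\nabla_t\ln g(\mathbf X)\|^2,$$
where $\nabla_t$ acts on the real and imaginary parts of coordinate $t$. We use de Bruijn's identity and Stam's inequality [19], [20]. For independent summands, with $\mathbf X'$ arbitrary, they state that
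$$\frac{d}{du}H(\mathbf X+\sqrt u\,\mathbf W)=J(\mathbf X+\sqrt u\,\mathbf W),\qquad J\Big(\mathbf X'+\sum_{i=1}^\nu\mathbf X_i\Big)\le\frac1{\nu^2}\sum_{i=1}^\nu J(\mathbf X_i).$$
The inequality holds for any weights $a_t$, because the score of the sum is the conditional expectation of the average of the $\nu$ individual scores.

Let $\Phi(u)$ be the expected conditional value of $J(\mathbf S^{(1)}+\sigma\mathbf Z+\sqrt u\,\mathbf W)$. By (6) and de Bruijn's identity,
$$\int_0^1\Phi(u)\,du=O(n).\tag{11}$$

Take $\nu\in\{2,4,\dots,2^b\}$ and $\tau\in[0,1]$, and set $u=(\tau+\frac1{2M})/\nu$. Since $\nu\sigma^2\le\frac12$ and $a_t\le M$,
$$1+\tau a_t\ge\nu(\sigma^2+ua_t)\qquad\text{for every }t.$$
The Gaussian part of $\mathbf T+\sqrt\tau\,\mathbf W$ can thus be split into $\nu$ independent copies of $\sigma\mathbf Z+\sqrt u\,\mathbf W$ and an independent remainder. Attach these copies to $\mathbf S^{(1)},\dots,\mathbf S^{(\nu)}$. Stam's inequality gives $\mathbb EJ(\mathbf T+\sqrt\tau\,\mathbf W)\le\Phi(u)/\nu$. Integrating over $\tau$,
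$$I(\mathbf W;\mathbf T+\mathbf W\mid\mathcal F^*)\le\int_{1/(2M\nu)}^{(2M+1)/(2M\nu)}\Phi(u)\,du.$$

The $b$ intervals of integration lie in $[0,1]$, and each point belongs to at most $1+\log_2(2M+1)$ of them. Averaging over $\nu$ and using (11) yields
$$I(\mathbf W;\mathbf T+\mathbf W\mid\mathcal F^*)\le\frac{1+\log_2(2M+1)}b\,O(n).$$
Since $M\ge1$ and $b=\Omega(\ln K)$, both terms of (10) are $O(n\Psi)$. ∎

## Appendix D: Proof of Theorem 2

(a) Run (1) with $q=\lceil\sqrt d\rceil$ and the code of Corollary 1. Rounding adds variance at most $dG^2/(4q^2)\le G^2/4$ per device. The averaged quantized gradient is therefore unbiased, with variance at most $v=2G^2/K$. Choose $\eta=\min\{1/L,\mu\epsilon/(2Lv)\}$.

First consider error-free decoding. A gradient step with $\eta\le1/L$ multiplies the squared distance to $\mathbf w_*$ by at most $1-\eta\mu$, and projection does not increase it. So $\Delta_i=\mathbb E\|\mathbf w^{(i)}-\mathbf w_*\|^2$ satisfies $\Delta_{i+1}\le(1-\eta\mu)\Delta_i+\eta^2v$. After $N_\epsilon$ rounds, the expected gap is at most
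$$\frac L2\Big(e^{-\eta\mu N_\epsilon}D^2+\frac{\eta v}\mu\Big)\le\frac\epsilon2.$$
The actual run differs from the error-free run with probability at most $2N_\epsilon e^{-d/2}$. The gap on $\mathcal W$ is at most $2LD^2$, so decoding errors add at most $\epsilon/2$. The time bound follows from Proposition 1 and Corollary 1.

(b) Let the entries of all $\sqrt d\,\mathbf z_k$ be independent uniform signs. Let $\Pi$ be the server's view after $n$ channel uses, together with all randomness of the algorithm. Each channel output depends on only one device's data given the earlier view. Hence the likelihood factorizes over devices, and the $\mathbf z_k$ are independent given $\Pi$.

Let $m_{k,i}$ be the posterior means of the signs. Since $\mathbf w_*=\frac1K\sum_k\mathbf z_k$, the expected gap of any output is at least
$$\frac1{2K^2d}\sum_{k,i}\big(1-\mathbb Em_{k,i}^2\big).$$
Pinsker's inequality, independence of the signs and the total energy bound $nKP$ give
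$$\sum_{k,i}\mathbb Em_{k,i}^2\le2I(\mathbf z_1,\dots,\mathbf z_K;\Pi)\le2n\ln(1+KP).$$
A gap of at most $1/(4K)$ therefore requires $n\ge Kd/(4\ln(1+KP))$. ∎
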